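\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\begin{document}

\title{From Network Structure to Parallel Efficiency:\\
Conservative Simulation on Arbitrary and Scale-Free Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze conservative parallel discrete-event simulation on an arbitrary graph of $N$ processors, with one site per processor, synchronous steps, and Poisson events of equal rate. We prove that the efficiency $u$ is determined, within a factor $\exp[O(\sqrt{\ln N})]$, by a truncated Gaussian elimination on the graph. For scale-free networks we find the leading asymptotics of $\ln(1/u)$. In the Chung-Lu model with degree exponent $\lambda$ it is $\frac12(3-\lambda)\ln N$ for $2<\lambda<3$, $(\frac15\ln4\,\ln N)^{1/2}$ for $\lambda=3$, and $(\ln\ln N)^2/[2\ln(\lambda-2)]$ for $\lambda>3$. The middle law also holds for Barab\'asi-Albert networks, so the $1/\ln N$ decay inferred from simulations of them does not persist at large $N$.
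\end{abstract}
\maketitle

Kinetic Monte Carlo studies of magnets, epidemics, and communication systems generate long sequences of local updates at random times. Lubachevsky's conservative algorithm \cite{Luba} distributes such a simulation over many processing elements (PEs) and leaves its dynamics intact. A PE executes its next event only when no neighbor has an earlier one outstanding. The price is idling, and the basic figure of merit is the efficiency $u$, the fraction of processor steps spent on updates in a long run. The pattern of communication is dictated by the simulated system. For a magnet it is a lattice, but for an epidemic or for packet traffic it is an irregular network, often with hubs. One would like to read off $u$ from that network.

Korniss, Toroczkai, Novotny, and Rikvold \cite{KTNR} viewed the local simulated times as a growing surface whose density of local minima is $u$. They found $u\approx0.2464$ for a large ring and proposed treating other topologies in the same way. Toroczkai {\it et al.} \cite{TKNG} later simulated Barab\'asi-Albert (BA) networks \cite{BA} and fitted a decay of order $1/\ln N$, which would make the algorithm almost scalable there. Performance bounds for conservative schemes go back to Ref.~\cite{conserv}. For general graphs, rigorous results come from the equivalent model of ballistic deposition, where counting paths bounds $1/u$ by a multiple of the spectral radius \cite{AAK,Braun}. A greedy argument bounds $1/u$ below by the minimum degree of any subgraph. These estimates agree for regular graphs, but each can be wrong by a power of $N$. A star has spectral radius of order $\sqrt N$, yet $1/u\sim\ln N/\ln\ln N$ \cite{Braun}. On a subdivided clique the greedy bound is a constant, yet $1/u$ grows as a power.

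In this Letter we determine $u$ on every graph, to within a factor smaller than any power of $N$. We also identify the subgraph-closed families on which $u$ decays more slowly than any power. We then treat scale-free networks more precisely and obtain $\ln(1/u)$ to leading order, including the constants. On BA networks $u$ falls faster than every power of $1/\ln N$. The cause is a cascade of hubs, each waiting for a burst of events at a smaller one. All results concern the synchronous algorithm with one site per PE, equal event rates, and no communication delay.

The sites are the $N\ge2$ vertices of a graph $G$. Events arrive at each site as an independent Poisson process of rate one. The time $\tau_x$ of the next event at $x$ evolves with the parallel step $t$ as
\begin{equation}
\tau_x(t+1)=\tau_x(t)+\eta_x(t)\prod_{y\sim x}\Theta\big(\tau_y(t)-\tau_x(t)\big),
\end{equation}
where the $\eta_x(t)$ are independent exponential variables of mean one and $\Theta$ is the step function. A {\em walk} is a sequence of sites in which consecutive sites are equal or adjacent. A {\em chain} is a sequence of events, in order of increasing time, whose sites form a walk. An event is executed in the first step after all earlier events at its own and neighboring sites. By induction, the index of that step is the number of events in the longest chain ending there. Simulating the interval $[0,s]$ therefore takes $X(s)$ steps, where $X(s)$ is the length of the longest chain in it. The interval holds about $Ns$ events, and $X$ is subadditive, so Kingman's theorem gives
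\begin{equation}
\frac1u=v\equiv\lim_{s\to\infty}\frac{X(s)}s=\inf_{s>0}\frac{\langle X(s)\rangle}{s}.
\label{v}
\end{equation}
On a connected graph all PEs advance at the same asymptotic rate \cite{Braun}, and $u$ is the time-averaged density of local minima of $\{\tau_x\}$. Otherwise $u$ is that of the slowest component. Clearly $v\ge1$, and passing to a subgraph cannot increase $v$.

Which feature of $G$ controls $v$? Fix an integer $k\ge1$. Put $W_{xy}=1$ if $x$ and $y$ are equal or adjacent, and $W_{xy}=0$ otherwise. The weighted degree of $z$ is $\sum_yW_{zy}$, summed over the vertices still present. Take a vertex $z$ of least weighted degree, breaking ties by label. If that degree exceeds $k$, stop. Otherwise remove $z$, update the remaining weights by
\begin{equation}
W_{xy}\to\min\Big\{1,\;W_{xy}+\frac{W_{xz}W_{zy}}{2k}\Big\},
\label{elim}
\end{equation}
and repeat. Let $\rho=\rho(G)\le N$ be the least $k$ for which every vertex is removed. It takes $O(N^4)$ arithmetic operations to compute. Without the product term, (\ref{elim}) is the pruning that finds the core of a graph. Without the cap at one, it is Gaussian elimination with a fixed pivot.

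{\it Theorem 1.} There is an absolute constant $c>0$ such that, for every graph,
\begin{equation}
\frac{c\,\rho}{\ln^2N}\le\frac1u\le2\rho\,e^{3\sqrt{\ln N}}.
\label{main}
\end{equation}

Consider next a family of graphs closed under taking subgraphs. It is {\em nowhere dense} \cite{NO} if, for each $r\ge0$, it omits some graph obtained by inserting $r$ vertices into every edge of a clique.

{\it Theorem 2.} (a) A subgraph-closed family satisfies $u\ge N^{-o(1)}$ uniformly if and only if it is nowhere dense. (b) On graphs that exclude a fixed minor, such as planar graphs, $\ln(1/u)=O(\sqrt{\ln N})$. (c) The maximum of $\ln(1/u)$ over trees with $N$ vertices is asymptotic to $(\frac25\ln4\,\ln N)^{1/2}$.

Every tree has $\rho=2$, since removing a leaf changes no weight. Part (c) thus shows that the exponential factor in (\ref{main}) is necessary, apart from the constant 3.

We use two models of scale-free networks. One is the BA network in the form of Bollob\'as and Riordan \cite{BR}, with a fixed number $m\ge1$ of edges per new vertex. The other is the Chung-Lu graph \cite{CL} with fixed parameters $\lambda>2$ and $\mu>0$. There vertex $i$ has weight $w_i=(N/i)^{1/(\lambda-1)}$, and edges are present independently with probabilities $\min\{1,\mu w_iw_j/N\}$.

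{\it Theorem 3.} On the Chung-Lu graph, as $N\to\infty$,
\begin{equation}
\ln\frac1u\sim
\begin{cases}
\frac12(3-\lambda)\ln N, & 2<\lambda<3,\\[3pt]
\big(\frac15\ln4\,\ln N\big)^{1/2}, & \lambda=3,\\[3pt]
(\ln\ln N)^2/[2\ln(\lambda-2)], & \lambda>3,
\end{cases}
\label{phases}
\end{equation}
in the sense that the ratio tends to one in probability. The law for $\lambda=3$ also holds on the BA network.

In the proofs, $c$ and $C$ denote positive constants independent of $N$, and ``w.h.p.'' means with probability tending to one. Sums over tuples of events are averaged with the Mecke formula \cite{LP}, which replaces them by integrals over their times.

We begin with the upper bound in (\ref{main}). Add a vertex $*$ that is adjacent to every site, has no events, and is never removed. Fix $s>0$ and $q\ge1$, and remove the sites one at a time in any order. For remaining vertices $x$ and $y$, a {\em passage} is a chain on removed sites, possibly empty, whose sites form a walk when preceded by $x$ and followed by $y$. Let $Y_{xy}$ be the largest number of steps in such a walk, over all passages in $[0,s]$, with $Y_{xy}=0$ if there is none. Put
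\[
P_{xy}=\Pr(Y_{xy}>0),\qquad M_{xy}=\langle Y_{xy}^q\rangle,\qquad {\cal M}=\sum_{x,y}M_{xy},
\]
where sums run over remaining vertices. Both matrices are symmetric, by time reversal. Initially ${\cal M}\le(N+1)^2$.

{\it Lemma 1.} Removing $z$ increases $P_{xy}$ by at most $sP_{xz}P_{zy}$. If $d\equiv\sum_yP_{zy}\le2^{-q}/s$, it does not increase ${\cal M}$.

{\it Proof.} A new passage uses $j\ge1$ events at $z$. They cut it into $j+1$ old passages: one from $x$ to $z$, then $j-1$ from $z$ to $z$, and one from $z$ to $y$. These lie in disjoint time intervals, in which the events are independent. The first piece, one event at $z$, and the last piece already form a passage. This proves the first claim.

For the second, use $(\sum_{i=0}^jY_i)^q\le2^{j(q-1)}\sum_iY_i^q$. With $a=2^{q-1}s$, the increase of $M_{xy}$ is at most
\[
\sum_{j\ge1}\frac{a^j}{j!}\big[M_{xz}P_{zy}+(j-1)P_{xz}M_{zz}P_{zy}+P_{xz}M_{zy}\big].
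\]
We have $a\le1/(2d)\le1/2$. The total increase over $x,y\ne z$ is therefore at most
\[
2ad\sum_{x\ne z}(M_{xz}+M_{zx})+a^2d^2M_{zz}.
\]
This does not exceed the terms that leave ${\cal M}$ together with $z$. $\Box$

When only $*$ remains, ${\cal M}=\langle[X(s)+1]^q\rangle$. If the condition on $d$ holds at every removal, (\ref{v}) gives
\begin{equation}
v\le(N+1)^{2/q}/s.
\label{moment}
\end{equation}
Now follow the order of the elimination with $k=\rho$, and take $s=2^{-q}/(k+1)\le1/(2k)$. By induction $P_{xy}\le W_{xy}$ for all remaining sites, so $d\le k+1$, the extra one coming from $*$. Hence (\ref{moment}) applies. The choice $q=[2\log_2(N+1)]^{1/2}$ yields $v\le(\rho+1)4^q\le2\rho\,e^{3\sqrt{\ln N}}$.

For the lower bound we must show that the weights $W_{xy}$ represent chains that really occur. We use the spread lemma of Frankston, Kahn, Narayanan, and Park, which builds on work of Alweiss, Lovett, Wu, and Zhang \cite{spread}. Let $F$ be a random subset of a finite set, of size at most $n$ with $n\ge2$, such that $\Pr(S\subset F)\le p^{|S|}$ for all $S$. Retain each element independently with probability at least $\min\{1,C_0\,p\ln n\}$, where $C_0$ is an absolute constant. The lemma states that, with probability at least $1/2$, the retained elements contain a possible value of $F$.

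We may assume $\rho\ge2$. Run the elimination with $k=\rho-1$ and put $\epsilon=1/(2k)$. It stops at a nonempty set $A$ in which all weighted degrees exceed $k$. Rank the removed vertices in order of removal, and place $A$ above them. Along with $W_{xy}$ we maintain a measure $\nu_{xy}$ of total mass $W_{xy}$ on walks from $x$ to $y$. Initially it is carried by the one-step walk. When $z$ is removed, we add a multiple of the measure obtained by concatenating walks from $\nu_{xz}$ and $\nu_{zy}$. The multiple is chosen in $[0,\epsilon]$ to give the mass prescribed by (\ref{elim}). From now on $W_{xy}$ and $\nu_{xy}$ denote the last values assigned. If a walk $\omega$ of positive mass is cut into $\omega'$ and $\omega''$ at its highest interior vertex $z$, which occurs only once, then
\begin{equation}
\nu_{xy}(\omega)\le\epsilon\,\nu_{xz}(\omega')\,\nu_{zy}(\omega'').
\label{cut}
\end{equation}
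For $x\in A$, the measure $\nu_x=\epsilon\sum_{y\in A}\nu_{xy}$ has mass greater than $1/2$. We claim that, for any positions $1\le t_1<\dots<t_j$ with $j\ge1$ and any sites $a_1,\dots,a_j$,
\begin{equation}
\nu_x\{\omega:\omega(t_i)=a_i\text{ for all }i\}\le(6\epsilon)^j.
\label{spreadbound}
\end{equation}

To see this, mark the positions $t_i$. Apply (\ref{cut}) repeatedly to every piece that has a mark in its interior. The mass of $\omega$ is then at most the product of $\epsilon\nu$ over the final pieces. An unmarked cut point is higher than one of the two adjacent cut points, because a piece beside it contained a mark and was cut again. So the ranks of the cut points fall before the first mark, rise and then fall between consecutive marks, and rise after the last mark. Between two marks either phase may be empty.

Let $U_{zy}=\epsilon W_{zy}$ when $z$ was removed and $y$ ranks above $z$, and $U_{zy}=0$ otherwise. Its entries are at most $\epsilon$ and its row sums are at most $1/2$. Hence $R=\sum_{n\ge0}U^n$ has row sums at most 2, and $R-I=RU$ has entries at most $2\epsilon$ and row sums at most 1. Now sum over all pieces and unmarked cut points. The stretch before the first mark contributes at most $2\epsilon$, and the stretch after the last at most 1. Each stretch between marks contributes at most an entry of
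\[
RR^T-I=(R-I)+R(R-I)^T,
\]
which is at most $6\epsilon$. This proves (\ref{spreadbound}).

We also need to limit the number of steps $|\omega|$. Let $L_{xy}=\sum_\omega|\omega|\nu_{xy}(\omega)$. Initially $\sum L_{xy}\le N^2$. Removing $z$ adds at most $\epsilon k\sum_{x\ne z}(L_{xz}+L_{zx})$ to this sum, which is no more than it takes away. Thus the walks with $|\omega|>2N^2$ have $\nu_x$-mass at most $1/4$. For some power of two $n_x\le2N^2$, the walks with $n_x\le|\omega|<2n_x$ then have mass at least $c/\ln N$. Draw $\omega$ from the normalized restriction of $\nu_x$ to these walks. By (\ref{spreadbound}), the set $F=\{(t,\omega(t)):t\ge1\}$ satisfies the hypothesis of the spread lemma with $p=C\epsilon\ln N$.

Divide time into slots of length $\Delta=C'\epsilon\ln^2N$, with $C'$ large. We may assume $\Delta\le1$, since otherwise $v\ge1$ suffices. Retain $(t,a)$ if site $a$ has an event in slot $t$, which has probability at least $\Delta/2$. By the spread lemma, a chain that ends at $x\in A$ can be extended, with probability at least $1/2$ and within time $2n_x\Delta$, by at least $n_x$ events so that it again ends in $A$. If the attempt fails we remain at $x$. Repeating in fresh time intervals gives $v\ge1/(4\Delta)$. This completes the proof of Theorem 1.

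For applications it helps to restate Lemma 1 in terms of short paths. Given an order of the sites, let $\Pi_l(z,y)$ count the self-avoiding paths with $l$ edges from $z$ to a later site $y$ whose interior sites all precede $z$. Suppose that $r\ge2$, $D\ge1$, and
\begin{equation}
\sum_{y\text{ later than }z}\min\Big\{1,\sum_{l\le r}D^{1-l}\,\Pi_l(z,y)\Big\}\le D\qquad\text{for all }z.
\label{short}
\end{equation}
Take $q=1+2\ln(N+1)/\ln r$ and $s=2^{-q}/(4D)$. If $0<Y_{zy}\le r$, then one of these paths has an event at each interior site. For a given path this has probability at most $s^{l-1}$. Also $\sum_y\Pr(Y_{zy}>r)\le{\cal M}/r^q\le1$, by induction. Including $y=z$ and $y=*$, we get $d\le D+3\le4D$. So (\ref{moment}) gives
\begin{equation}
v\le8rD\,(N+1)^{2/\log_2r}.
\label{shortbound}
\end{equation}

The left side of (\ref{short}) is at most the number of sites $y$ reached by such paths. We may therefore take for $D$ the strong $r$-coloring number of $G$ \cite{KY}, which bounds this number in the best order. On a nowhere dense family it is $N^{o(1)}$ for each fixed $r$ \cite{NO}, so $v=N^{o(1)}$. With an excluded minor it is at most $Cr$ \cite{HOQRS}, and $r=\lceil e^{\sqrt{\ln N}}\rceil$ proves Theorem 2(b). Conversely, take a large clique of size $n$ with $r$ vertices inserted in each edge, so that $N\le(r+1)n^2$. From each original vertex there are $n-1$ disjoint routes to the others. With slots of length $2(n-1)^{-1/(r+1)}$, some route has events in $r+1$ successive slots with probability at least $1/2$. Hence $v\ge cn^{1/(r+1)}$, which completes Theorem 2(a).

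We turn to the Chung-Lu graph and write $\alpha=\lambda-2$. Comparison with integrals gives, for $w\ge1$ and fixed $j\ge1$,
\begin{equation}
\frac1N\sum_{w_i\ge w}w_i\le Cw^{-\alpha},\qquad
\frac1N\sum_{w_i\le w}w_i^{1+j}\le Cw^{(j-\alpha)_+}\ln(2w).
\label{sums}
\end{equation}
The logarithm is needed only when $j=\alpha$.

Let $\lambda<3$ and $D_0=N^{(3-\lambda)/2}$. The vertices of weight at least $\sqrt{N/\mu}$ form a clique, so $v\ge cD_0$. For the upper bound, order the vertices by increasing weight. If $w_z>\sqrt N$, fewer than $D_0$ vertices follow $z$. If $w_z\le\sqrt N$, consider paths of $t$ edges, with interior sites preceding $z$, that start at a given vertex of weight at most $w_z$. By (\ref{sums}), the mean number that end at another given vertex of this kind, or at any vertex later than $z$, is at most $(CD_0)^t$.

This bounds all moments of $\Pi=\sum_y\Pi_l(z,y)$ for $l\le r$. Given $j-1$ of the paths counted by $\Pi$, a further one can reuse their edges in at most $(2jr+1)^r$ ways, and its remaining stretches are of the type just estimated. So $\langle\Pi^j\rangle\le C_{j,r}D_0^{lj}$. Fix $\delta>0$ and take $j$ large. By Markov's inequality, w.h.p.\ $\Pi\le N^\delta D_0^l$ for all these $z$ and $l$. Then (\ref{short}) holds with $D=rN^\delta D_0$. Since $r$ and $\delta$ are arbitrary, (\ref{shortbound}) proves the first line of (\ref{phases}).

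On sparser networks, long chains arise in a different way. A hub has so many neighbors that one of them has a burst of events in any short interval. Each gap in the burst can be filled by a burst at the next level, and so on.

{\it Lemma 2.} Let $V_0,\dots,V_J$ be disjoint nonempty sets of sites, let $b_1,\dots,b_J\ge2$ be integers, and put $n_j=b_1\cdots b_j$. Suppose that, for $1\le j\le J$, each site of $V_{j-1}$ has at least
\begin{equation}
D_j=\big\lceil(16Jn_j)^{b_j+1}\ln(4Jn_J)\big\rceil
\label{Dj}
\end{equation}
neighbors in $V_j$. Then $v\ge3n_J/8$.

{\it Proof.} Call $[0,1]$ the interval of level 0, and assign it a site $x_0\in V_0$. Cut each interval of level $j-1$ into $b_j+1$ equal windows, alternating with $b_j$ equal intervals of level $j$. Let the windows occupy a fraction $1/(2J)$ of it. Each has length at least $1/(8Jn_j)$, so a given site has an event in all of them with probability at least $(16Jn_j)^{-(b_j+1)}$. Choose such a site in $V_j$ adjacent to the site assigned to the interval, and assign it to the $b_j$ subintervals.

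This choice examines only events in $V_j$, so it fails with probability at most $1/(4Jn_J)$. There are at most $Jn_J$ choices. With probability at least $3/4$ all succeed, and the selected events form a chain of length at least $n_J$ that begins and ends next to $x_0$. Alternate between waiting for an event at $x_0$ and making one such attempt. Each round takes mean time 2. $\Box$

With $b_j=4$ we obtain
\begin{equation}
\ln v\ge J\ln4-1,\qquad\sum_j\ln D_j=\tfrac52J^2\ln4+O(J\ln J).
\label{four}
\end{equation}
The tree with branching numbers $D_j$ has at most $2\prod_jD_j$ vertices. Taking $J$ as large as possible and adding vertices as needed proves the lower bound in Theorem 2(c).

For the BA network we use the following representation \cite{BR}. Take independent exponential variables $E_i$ of mean one, with partial sums $S_i$. Given these, each point $j\le mN$ independently attaches to a point $i\le j$ with probability
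\begin{equation}
\big(\sqrt{S_i}-\sqrt{S_{i-1}}\big)/\sqrt{S_j},
\label{lcd}
\end{equation}
which lies between $E_i/(2\sqrt{S_iS_j})$ and $E_i/\sqrt{S_iS_j}$. Consecutive groups of $m$ points are then merged into vertices.

Fix a small $\delta>0$ and let $J=\lfloor(1-\delta)[\ln N/(5\ln4)]^{1/2}\rfloor$. Put $N_0=\ln^2N$ and $N_j=N_{j-1}(D_j\ln^2N)^2$. By (\ref{four}), $2N_J\le N$ for large $N$. Let $V_j$ consist of the points $i\in(N_j,2N_j]$ with $E_i\ge1$. W.h.p.\ $|V_j|\ge N_j/3$ for all $j$, and $S_i\le2i$ for $i>N_0$. The number of points of $V_j$ attached to a given point of $V_{j-1}$ is then a sum of independent indicators with mean at least $cD_j\ln^2N$. By the Chernoff bound, w.h.p.\ all these numbers exceed $mD_j$. Lemma 2 applies after merging and gives the lower bound in the second line of (\ref{phases}). The Chung-Lu graph with $\lambda=3$ has edge probabilities $\min\{1,\mu/\sqrt{ij}\}$, and the same argument works with all vertices in $(N_j,2N_j]$.

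For $\lambda>3$, fix $\beta>\alpha$ and put $a_j=\beta^{-j}\ln N/(\alpha+2)$. Let $J$ be the last index with $a_J\ge(\ln\ln N)^4$. Take
\[
V_j=\{i:e^{a_j}\le w_i<2e^{a_j}\},\qquad b_j=\lfloor a_j/(\ln\ln N)^3\rfloor .
\]
Then $J\sim\ln\ln N/\ln\beta$ and $\ln n_J\sim(\ln\ln N)^2/(2\ln\beta)$, so that $\ln D_j=o(a_j)$ uniformly in $j$. Since $|V_j|\ge cNe^{-(\alpha+1)a_j}$, a vertex of $V_{j-1}$ has on average at least $ce^{(\beta-\alpha)a_j}$ neighbors in $V_j$. This far exceeds both $D_j$ and $\ln N$, so Lemma 2 applies w.h.p. Letting $\beta$ decrease to $\alpha$ gives the lower bound in the third line of (\ref{phases}).

It remains to show that these cascades are optimal. Since $\langle X(s)^2\rangle\le2N^2$ for $s\le1$, the Cauchy-Schwarz and Markov inequalities turn (\ref{v}) into
\begin{equation}
\Pr[X(s)>n]\le N^{-2}\quad\Longrightarrow\quad v\le\frac{(n+2)\ln N}{s}\ \text{ w.h.p.}
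\label{tail}
\end{equation}
The probability on the left is over both the graph and the events. For a fixed graph the conclusion is deterministic.

{\it Lemma 3.} Let $\Lambda=N$ or $\Lambda=\sqrt N$. Suppose that every connected graph with $f$ edges and $j$ vertices of degree one has on average at most $N\Lambda^j(\ln N)^{Cf}$ labeled copies in $G$. Then w.h.p.
\begin{equation}
\ln v\le[1+o(1)]\big(\tfrac25\ln4\,\ln\Lambda\big)^{1/2}.
\label{sharp}
\end{equation}

{\it Proof.} Fix $0<\delta<1/3$, and put $s_0=\exp[-(\ln N)^{1/3}]$ and $\ell=\lceil\ln N\rceil$. We decompose a chain in $[0,s_0]$ by a variant of loop erasure \cite{Lawler}. Select all its events at its first site. Go to the event following the last of them, and select it and all later events at its site. Continue to the end. The selected events form the {\em skeleton}, and their sites trace a self-avoiding path.

The other events form subchains, called {\em children}. Each child lies between two consecutive skeleton events at one site, its {\em base}, and we assign it the time interval between them. A child never visits its base, and its first and last sites are adjacent to the base. A skeleton of $f$ events has at most $f-1$ children, with disjoint intervals. Decomposing the children in turn produces a rooted tree whose nodes are subchains. The root has the interval $[0,s_0]$. A node with $f$ skeleton events and an interval of length $e^{-\sigma}$ has {\em cost} $f\sigma$. A {\em line} is a sequence of nodes, each a child of the preceding one. The cost of a set of nodes is the sum of their costs.

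We first show that expensive sets of lines are improbable. Take a union of $K$ lines from the root, with $K$ fixed. Let $H$ be the connected graph formed by their skeleton paths and by the edges joining the ends of each path to its base. Then $H$ has at most $K+2$ vertices of degree one. Indeed, the root path has two ends. Any other path with two or more sites closes into a cycle through its base. A path with one site, unless it ends a line, is adjacent both to its base and to the first site of a child, and these differ.

Suppose the union has $f\le K\ell$ skeleton events in all. There are $(\ln N)^{O(f)}$ ways to specify their order, their nesting, and their placement on an abstract graph $H$. The mean number of copies of $H$ is at most $N\Lambda^{K+2}(\ln N)^{O(f)}$. Fix a copy and the integer part of $\sigma$ at each node. Integrating over the event times, deepest nodes first, bounds the mean number of realizations by $\exp(-\sum_if_i\lfloor\sigma_i\rfloor)$, where $i$ runs over the nodes. Every $\sigma_i$ is at least $(\ln N)^{1/3}$. A fraction $\delta$ of the exponent therefore absorbs the rounding, the powers of $\ln N$, and the sums over $f$ and the $\lfloor\sigma_i\rfloor$. For large $N$,
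\begin{equation}
\Pr(\text{some chain has such a union with cost}\ge\Sigma)\le N\Lambda^{K+2}e^{-(1-\delta)\Sigma}.
\label{witness}
\end{equation}

The same bound holds for a single line whose last skeleton is cut short, if we omit its return edge. Cutting at exactly $\ell$ events leaves a cost of at least $(\ln N)^{4/3}$. So, except with probability $N^{-3}$, every line has fewer than $\ell$ skeleton events. Assume this from now on.

Call a node {\em costly} if some line starting at it has cost above $B_0=(1+3\delta)\ln\Lambda$. The costly nodes, if any, form a subtree containing the root. If it has $K$ or more leaves, some union of $K$ lines has cost at least $KB_0$. By (\ref{witness}) this has probability at most $N^3\Lambda^{-K\delta}$, which is below $N^{-3}$ for large fixed $K$. Otherwise the costly nodes have fewer than $K\ell$ skeleton events in all, and so fewer than $K\ell$ children.

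We finally bound the size of a node that is not costly. For $s=e^{-\sigma}$ and $B\ge0$, put
\[
g_B(s)=se^{Q},\qquad Q=\sqrt{\sigma^2+\kappa B},\qquad\kappa=\tfrac25(1+\delta)\ln4 .
\]
Then $1\le g_B\le e^{\sqrt{\kappa B}}$. The function $g_B$ is nondecreasing and concave for $\sigma\ge2$. For $B>0$ this follows from $g_B'=(1-\sigma/Q)e^Q$, whose logarithmic derivative in $\sigma$ is $(\sigma Q-\sigma-Q)/Q^2\ge0$.

Suppose a node has an interval of length $s$, and every line starting at it has at most $F\le\ell$ skeleton events and cost at most $B$. We claim that the node has at most $Fg_B(s)$ events. This is clear if it has no children. Otherwise let it have $f$ skeleton events and $b$ children, with intervals of lengths $s_i$. The maximum of $\ln b/(b+1)$ over positive integers occurs at $b=4$. Hence $\ln b\le f\ln4/5$, and also $\ln b\le\ln\ell\le\delta\sigma$. By concavity,
\[
\sum_ig_{B-f\sigma}(s_i)\le b\,g_{B-f\sigma}(s/b)
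=s\exp\sqrt{(\sigma+\ln b)^2+\kappa(B-f\sigma)}\le g_B(s).
\]
By induction the node has at most $f+(F-f)g_B(s)\le Fg_B(s)$ events, as claimed.

Thus $X(s_0)\le K\ell+K\ell^2e^{\sqrt{\kappa B_0}}$, except with probability $2N^{-3}$. Since $\delta$ is arbitrary, (\ref{tail}) gives (\ref{sharp}). $\Box$

A subtree of a tree is determined by its leaves. So Lemma 3 applies to all trees with $\Lambda=N$, which completes Theorem 2. For the BA network, w.h.p.\ $E_i\le2\ln(mN)$ and $S_i\ge i/\ln N$ for all $i\le mN$. Condition on such a sequence. By (\ref{lcd}), any given set of edges $ij$ is present with probability at most $\prod(C\ln^2N/\sqrt{ij})$. The same holds for the Chung-Lu graph with $\lambda=3$. When we sum over labels, a vertex of degree one contributes at most $2\sqrt N$, and a vertex of higher degree at most $1+\ln N$. Lemma 3 therefore applies with $\Lambda=\sqrt N$, and the second line of (\ref{phases}) is proved for both models.

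Finally, we prove the upper bound for $\lambda>3$. Now $\alpha>1$, so $\theta=\sup_N(\mu/N)\sum_iw_i^2$ is finite. Let $s$ be a small constant, and let $\xi_x$ count the events at $x$ in $[0,s]$. Call a rooted subtree of $G$ {\em admissible} if each of its vertices $x$ has $\xi_x\ge1$ and at most $\xi_x$ children. The sites of any chain span an admissible tree: join each site to the one from which the chain first entered it. Let $Z_x$ be the largest size of an admissible tree rooted at $x$, and put
\[
T(n)=\frac\mu N\sum_xw_x\Pr(Z_x\ge n),\qquad h=\lceil\alpha\rceil\ge2 .
\]
We claim that, for integers $K\ge1$ and for $0<t\le1$,
\begin{equation}
T(n)\le t\quad\Longrightarrow\quad T(hKn)\le2^{-K}+Ct^\alpha\ln^h(2/t),
\label{recursion}
\end{equation}
where $C$ is independent of $s$ once $s$ is small.

In an admissible tree of size at least $hKn$, call a vertex {\em big} if its subtree has at least $n$ vertices. The tree has at most $n\sum\xi_x$ vertices, where the sum is over big $x$. So that sum is at least $hK$. If the big vertices form a tree with fewer than $h$ leaves, one of its paths from the root carries at least $K$ events. Hence one of the following occurs:
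\begin{itemize}
\item[(i)] a path from the root has $\sum\xi_x\ge K$;
\item[(ii)] a path from the root reaches a vertex of weight above $1/t$;
\item[(iii)] a subtree containing the root has all weights at most $1/t$ and exactly $h$ leaves, which root disjoint admissible trees of size at least $n$.
\end{itemize}
We sum over the labels of the path or subtree. In the contribution to $T$, a vertex with $j$ children carries the factor $(\mu/N)\sum_iw_i^{1+j}$.

Case (i) contributes at most $2^{-K}\sum_{l\ge1}(2\theta\sinh s)^l\le2^{-K}$, because $\langle2^{\xi}1_{\xi\ge1}\rangle=2\sinh s$. By (\ref{sums}), case (ii) contributes at most $Ct^\alpha\sum_{l\ge0}(\theta s)^l$. In case (iii) the required events occur on disjoint sets of edges and sites, so the van den Berg-Kesten-Reimer inequality \cite{BK} bounds their probability by a product. Each leaf contributes at most $t$. Each vertex with one child contributes at most $\theta s\le1/2$, so the sums over the lengths of unbranched stretches converge and only finitely many shapes remain. A vertex with $j\ge2$ children contributes at most $Ct^{-(j-\alpha)_+}\ln(2/t)$. These vertices satisfy $\sum(j-1)=h-1$, and therefore $\sum(j-\alpha)_+\le h-\alpha$. This proves (\ref{recursion}).

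Fix $1<\beta<\alpha$. Choose $t_0<1$ so that the last term of (\ref{recursion}) is at most $t^\beta/2$ for $t\le t_0$, and then $s$ so that $T(1)\le\theta s\le t_0$. Put
\[
t_j=t_0^{\beta^j},\qquad K_j=\lceil\log_2(2/t_j)\rceil\le C\beta^j,\qquad n_j=\prod_{i=1}^jhK_i .
\]
By induction $T(n_j)\le t_j$. For some $J=\ln\ln N/\ln\beta+O(1)$ we have $t_J\le N^{-5}$, and so $\Pr(\max_xZ_x\ge n_J)\le CN^{-4}$. Also $\Pr(\max_x\xi_x>\ln N)\le N^{-4}$ for large $N$. Thus (\ref{tail}) applies with $n=n_J\ln N$, and w.h.p.
\[
\ln v\le\tfrac12J^2\ln\beta+O(\ln\ln N).
\]
Letting $\beta$ increase to $\alpha$ completes the proof of Theorem 3.

In summary, we have expressed the efficiency of the synchronous, one-site-per-PE conservative algorithm through a deterministic elimination on the communication graph, up to a factor $\exp[O(\sqrt{\ln N})]$. This fixes the power of $N$ in the efficiency on every topology. We have not found a graph parameter that is accurate to within a constant factor. On Chung-Lu networks a dense core sets the efficiency for $2<\lambda<3$. For $\lambda\ge3$, and on BA networks, it is set by nested bursts of events. Their effect grows slowly: $\exp[(\frac15\ln4\,\ln N)^{1/2}]$ is only about 7 at $N=10^6$. A logarithmic fit can therefore describe simulations of moderate size, although it is not the limiting law.

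\end{document}
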